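# Limits of Kronecker Structure in Matérn Gaussian Process Inference with Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

De Roos, Gessner and Hennig (2021) split the Gram matrix of $N$ noise-free gradient observations into a Kronecker product and a correction of rank at most $N^2$. The correction causes the $N^6$ term in their cost of inference. We determine how much of it can be discarded.

For Matérn kernels of smoothness $1<\nu<2$, the Gram matrix is at least $cN^{1-2\nu}$ times its Kronecker term, for all distinct inputs in every dimension. The exponent is sharp. We also find the worst case of the $r$-th smallest and $r$-th largest relative eigenvalue, for all $r\le N^2/4$, up to a factor $N^{o(1)}$. For $\nu\ge2$ and for the RBF kernel, corrections of rank below $\binom{N-1}2$ admit no finite worst-case bound on the condition number.

In exact arithmetic, conjugate gradients preconditioned by the Kronecker term therefore undergo a transition. Their worst-case iteration count at fixed accuracy is $\widetilde\Theta(N^{2\nu/3})$ for $1<\nu\le3/2$, is $O(N^{1.1})$ for every $1<\nu<2$, and jumps to $N^2-O(N)$ at $\nu=2$.

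## 1 Introduction

Conditioning a Gaussian process (GP) on $N$ gradients in $D$ dimensions leads to an $ND\times ND$ linear system. For radial kernels, de Roos et al. (2021) write its matrix as
$$A=B+UCU^\top,\qquad B=K'\otimes I,$$
and solve the system in $O(N^2D+N^6)$ operations. Inverting $B$ alone only requires an $N\times N$ factorization.

The matrix $B$ describes a model in which the partial derivatives are independent GPs. The correction records that they belong to one potential, so that their circulation around every closed curve vanishes. How strongly can $N$ points feel this constraint? The answer decides whether a smaller correction would serve, and whether a few iterations could replace it.

**Contributions.** We study the spectrum of $B^{-1}A$ for Matérn and RBF kernels, with no nugget and no separation or sampling assumption.

- For $1<\nu<2$ we bound both ends of the spectrum in terms of $N$ alone. Examples with $D\ge N$ match the bounds up to $N^{o(1)}$, and up to a constant for the smallest eigenvalue.
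- We deduce the worst-case trade-off between the rank of a correction to $B$ and the resulting condition number. A bounded condition number requires rank $\Omega(N^2)$ for every $\nu>1$.
- We determine the worst-case iteration count of conjugate gradients preconditioned by $B$ up to logarithms, except for $3/2<\nu<2$. There its exponent lies between $1$ and $1.1$.

## 2 Theory

### 2.1 Gaussian Processes with Gradients

A *design* consists of $N\ge2$ distinct points $x_1,\dots,x_N\in\mathbb R^D$. A linear change of coordinates removes the lengthscale matrix and leaves the spectrum of $B^{-1}A$ unchanged. Put $s=\nu-1>0$. Up to scaling, the Matérn kernel is
$$k(x,y)=\int_0^\infty e^{-t^2|x-y|^2/2}\,t^{-2}\mu(dt),\qquad \mu(dt)\propto t^{-2s-1}e^{-1/t^2}dt,$$
where $\mu$ is a probability measure. The RBF kernel corresponds to $\mu=\delta_1$.

**Notation.** We write $x_{ab}=x_b-x_a$, and $S[z]=z^\top Sz$ for a symmetric matrix $S$. Constants in $\lesssim$ may depend on $\nu$, on $\varepsilon$, and on the dimension of an auxiliary projection. Unless stated otherwise, they do not depend on $N$, $D$ or the design.

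The blocks of the Gram matrix are $A_{aa}=I$ and $A_{ab}=K'_{ab}I-K''_{ab}x_{ab}x_{ab}^\top$, with
$$K'_{ab}=\int e^{-t^2|x_{ab}|^2/2}\mu(dt),\qquad K''_{ab}=\int t^2e^{-t^2|x_{ab}|^2/2}\mu(dt).$$
Thus $U$ has the $N(N-1)$ columns $e_a\otimes x_{ab}$, $a\ne b$, and $C$ couples $(a,b)$ to $(b,a)$ with weight $K''_{ab}$.

For $z=(z_a)$ let $\hat z(\xi)=\sum_az_ae^{i\xi\cdot x_a}$. With $w\sim\mathcal N(0,I_D)$,
$$A[z]=\mathbb E_w\int|w\cdot\hat z(tw)|^2\mu(dt),\qquad B[z]=\mathbb E_w\int|\hat z(tw)|^2\mu(dt).\tag{1}$$
Both forms are positive definite. We denote the $r$-th smallest and $r$-th largest eigenvalue of $T=B^{-1/2}AB^{-1/2}$ by $\lambda_r^\uparrow$ and $\lambda_r^\downarrow$.

### 2.2 The Worst-Case Spectrum

**Theorem 1.** Let $1<\nu<2$ and $\varepsilon>0$. For every design in every dimension, and every $1\le r\le N\min(N,D)$:

(a) $\lambda_1^\uparrow\gtrsim N^{1-2\nu}$.

(b) $\lambda_r^\downarrow\lesssim(1+N/r)\log N$.

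(c) $\lambda_r^\uparrow\gtrsim N^{-\varepsilon}\min\{(r/N)^{2\nu-1},\ \sqrt r/N\}$.

**Theorem 2.** Let $D\ge N$.

(a) If $1<\nu<2$ and $1\le r\le N^2/4$, some design satisfies both
$$\lambda_r^\uparrow\lesssim\min\{(r/N)^{2\nu-1},\ \sqrt r/N\}\qquad\text{and}\qquad\lambda_r^\downarrow\gtrsim1+N/r.$$

(b) If $\nu\ge2$ or the kernel is RBF, the infimum of $\lambda_r^\uparrow$ over designs is zero for every $1\le r\le\binom{N-1}2$.

Section 5 proves Theorem 2, and Appendix B proves Theorem 1. For part (a) of Theorem 1, we average over Gaussian projections to reduce every dimension to the plane. There we construct a potential for an arbitrary Hölder vector field on $N$ points. Part (c) applies a dimension-free version of this construction to a random combination of the lowest eigenvectors.

## 3 Related Work

The closest work is the decomposition of de Roos et al. (2021). Ament and Gomes (2022) extended its fast multiplication to many more kernels. Seung and Katzfuss (2026) use a related reduction inside a Vecchia approximation, at a cost that is still sextic in the size of each conditioning set. Eriksson et al. (2018) demonstrated the importance of preconditioning for derivative observations.

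Existing conditioning guarantees depend on the separation of the inputs (Fuselier, 2008; Sun et al., 2026) or add a nugget (Marchildon and Zingg, 2023). We know of no earlier lower bound on $A$ relative to $B$ that holds for all designs.

The proofs borrow several ideas. Averaging over projections is the turning bands method of Matheron (1973). Lemma 6 is a Whitney (1934) decomposition with the linear size bound familiar from net-trees (Har-Peled and Mendel, 2006). Lemma 7 combines the dyadic summation behind Young's (1936) integral with contraction of short edges (Bartal, 1996) and Lipschitz partitions of unity (Lee and Naor, 2005). The passage from eigenvalues to iteration counts follows Greenbaum (1979) and Axelsson and Lindskog (1986).

## 4 Applications

### 4.1 Compressing the Correction

For a given design, minimize the ratio of the extreme eigenvalues of $(B+R)^{-1}A$ over symmetric $R$ with rank less than $r$ and $B+R\succ0$. Let $\kappa_N(r)$ be the supremum of this value over all dimensions and designs.

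**Corollary 3.** For $1<\nu<2$ and $1\le r\le N^2/4$,
$$h\lesssim\kappa_N(r)\lesssim N^\varepsilon h,\qquad h=\Big(1+\frac Nr\Big)\max\Big\{\Big(\frac Nr\Big)^{2\nu-1},\ \frac N{\sqrt r}\Big\}.$$
For $\nu\ge2$ and for RBF, $\kappa_N(r)=\infty$ whenever $1\le r\le\binom{N-1}2$.

*Proof.* The forms $B$ and $B+R$ agree on a subspace of codimension less than $r$. By the min-max principle, the ratio is at least $\lambda_r^\downarrow/\lambda_r^\uparrow$, and Theorem 2 applies.

Conversely, if $ND<r$, take $R=A-B$. Otherwise choose $R$ to move $\lceil r/2\rceil-1$ eigenvalues at each end of the spectrum to $1$, and apply Theorem 1. ∎

### 4.2 Iterative Inference

Run conjugate gradients on $Az=g$ with preconditioner $B$, starting from zero, in exact arithmetic. Let $I(N)$ be the number of steps needed to reach relative $A$-norm error $1/4$, maximized over dimensions, designs and data $g$. This error equals the relative error of the posterior mean in the reproducing kernel Hilbert space.

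**Theorem 4.** For $N\ge5$:

| Kernel | Lower bound on $I(N)$ | Upper bound on $I(N)$ |
|---|---|---|
| $1<\nu\le3/2$ | $c\,(N/\log N)^{2\nu/3}$ | $C\,N^{2\nu/3}\sqrt{\log N}$ |
| $3/2<\nu<2$ | $c\,N$ | $C_\varepsilon N^{(10\nu-9)/(8\nu-6)+\varepsilon}$ |
| $\nu\ge2$, or RBF | $(N-3)(N-4)$ | $N(N-1)+1$ |

Relative error $\eta<1/4$ multiplies the upper bounds by at most $O(\log(1/\eta))$.

Note that $(10\nu-9)/(8\nu-6)<1.1$ in the second row. Also, $A$ and $B$ coincide on directions orthogonal to all $x_{ab}$, so a step costs $O(N^3)$ after an $O(N^2D)$ reduction. For Matérn-3/2 the total is $O(N^2D+N^4\sqrt{\log N}\log(1/\eta))$ on every design.

*Proof.* After $\tau$ steps the squared relative error is
$$\min\Big\{\sum_i\gamma_i\,p(\lambda_i)^2:\ \deg p\le\tau,\ p(0)=1\Big\}.$$
Here $\gamma$ is a probability vector on the eigenvalues, and every such vector arises from some $g$.

*Upper bounds.* Place roots at the $r$ largest eigenvalues. These factors have modulus at most one on the remaining spectrum, where we use a Chebyshev polynomial. By Theorem 1(a,b), for $r\le N$ the required degree is
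$$O\big(r+\sqrt{N^{2\nu}r^{-1}\log N}\,\log(1/\eta)\big).$$
Taking $r=\lceil N^{2\nu/3}\rceil$ gives the first row.

For the second row, place roots at the $N$ largest and the $r$ smallest eigenvalues. The latter factors contribute at most $N^{O(r)}$ on the spectrum, by Theorem 1(a,b). So degree
$$O\big(N+r+\sqrt{\log N/\lambda_r^\uparrow}\,(r\log N+\log(1/\eta))\big)$$
suffices. Take $r=\lceil N^{(4\nu-4)/(4\nu-3)}\rceil$, for which Theorem 1(c) gives $\lambda_r^\uparrow\gtrsim N^{-(2\nu-1)/(4\nu-3)-\varepsilon}$.

The third row follows from $\operatorname{rank}(A-B)\le N(N-1)$.

*Lower bounds.* Suppose the spectrum contains distinct values $\lambda_0,\dots,\lambda_\tau$, with Lagrange polynomials $\ell_i$. Put $\Lambda=\sum_i|\ell_i(0)|$ and $\gamma_i=|\ell_i(0)|/\Lambda$. Since $1=\sum_i\ell_i(0)p(\lambda_i)$, Cauchy–Schwarz shows that the error after $\tau$ steps is at least $1/\Lambda$. It suffices to achieve $\Lambda<4$, and this condition survives small perturbations of the nodes.

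For $\nu<2$ use
$$\lambda_i=L\big(\tau^{-2}+\sin^2(i\pi/2\tau)\big),\qquad L=\max\{1,\tau^{3/(2\nu)-1}\}.$$
These are Chebyshev extrema, so $\Lambda=\cosh(\tau\operatorname{arccosh}(1+2/\tau^2))\le\cosh2<4$.

By Section 5.2, any $\lambda>0$ is an eigenvalue for some design with $O(\lambda+\lambda^{-1/(2\nu-1)})$ points. Place such designs far apart. The total number of points is at most a constant times
$$\tau L+(\tau^2/L)^{1/(2\nu-1)}\sum_{i=1}^{\tau+1}i^{-2/(2\nu-1)}.$$
This is $O(\tau^{3/(2\nu)})$ for $\nu<3/2$, $O(\tau\log\tau)$ for $\nu=3/2$, and $O(\tau)$ for $\nu>3/2$. Pad the design with distant points.

For $\nu\ge2$ and RBF, Section 5.4 gives $\tau=(N-3)(N-4)$ distinct eigenvalues using $N-3$ points. It also gives an arbitrarily small eigenvalue $\lambda_0$ using three more. As $\lambda_0\to0$ with the other nodes fixed, $\Lambda\to1$. ∎

## 5 Examples

When several designs are moved far apart, the spectrum of their union tends to the union of their spectra. An isolated point contributes $D$ eigenvalues equal to one. Sections 5.1–5.3 assume $1<\nu<2$.

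### 5.1 Polygons

Take $n\ge3$ equally spaced points $x(\theta_a)$ on the unit circle, and let $z_a=x'(\theta_a)/n$. This functional is a Riemann sum for a circulation.

The random function $\theta\mapsto e^{itw\cdot x(\theta)}$ has covariance $e^{-t^2(1-\cos(\theta-\theta'))}$. Its Fourier coefficients $c_j$ are therefore uncorrelated, with variances $p_t(j)=e^{-t^2}I_j(t^2)$, where $I_j$ is the modified Bessel function. Since $w\cdot\hat z(tw)=t^{-1}\sum_{n\mid j}jc_j$, equation (1) gives
$$A[z]=\sum_{n\mid j}j^2\int t^{-2}p_t(j)\,\mu(dt),\qquad B[z]=\sum_{j\equiv1\ (n)}\int p_t(j)\,\mu(dt)\gtrsim1.$$
For $j>\nu$ we have the standard Mellin transform
$$\int_0^\infty u^{-\nu-1}e^{-u}I_j(u)\,du=\frac{2^\nu\,\Gamma(\nu+\frac12)\,\Gamma(j-\nu)}{\sqrt\pi\,\Gamma(j+\nu+1)}\lesssim j^{-2\nu-1}.$$
Hence $A[z]\lesssim\sum_{l\ge1}(ln)^{1-2\nu}$, and $\lambda_1^\uparrow\lesssim n^{1-2\nu}$.

### 5.2 Simplices

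For $x_a=z_a=e_a\in\mathbb R^n$ we have $B[z]=n$ and $A[z]=n+n(n-1)K''_{12}$. Thus $\lambda_1^\downarrow\ge1+c(n-1)$.

Dilating a polygon or a simplex moves its extreme eigenvalues continuously, with limit $1$. By the intermediate value theorem, every $\lambda>0$ is an eigenvalue for a design with $O(\lambda+\lambda^{-1/(2\nu-1)})$ points.

### 5.3 Rotation Fields on a Sphere

Draw $n\ge C_0q$ independent uniform points on the unit sphere of $\mathbb R^q$. For antisymmetric $\Omega$ put $z_a=\Omega x_a/n$.

Rotation invariance gives $\mathbb E[\Omega x\cdot\nabla f(x)]=0$ for every $C^1$ function $f$. So the off-diagonal terms of $A[z]$ have mean zero, and
$$\mathbb EA[z]=\|\Omega\|_F^2/(nq).$$
With probability at least $1/2$, the trace of the form $\Omega\mapsto A[z]$ is at most twice its mean. In that case $A[z]\le4\|\Omega\|_F^2/(nq)$ on a subspace of dimension at least $q(q-1)/4$.

On the sphere, expanding $e^{t^2x_a\cdot x_b}$ shows that $K'\succeq c\,(x_a\cdot x_b)_{ab}$. Thus $B[z]\gtrsim\|\Omega S\|_F^2$, where $S=n^{-1}\sum_ax_ax_a^\top$. For a large absolute constant $C_0$, we have $S\succeq I/(2q)$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.6.1). Some design therefore has at least $q(q-1)/4$ eigenvalues of size $O(q/n)$.

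*Proof of Theorem 2(a).* Use up to $N/3$ points for $r$ equal simplices. Use up to another $N/3$ either for $r$ equal polygons or for one sphere with $q=\lceil2\sqrt r\rceil+1$, according to which term attains the minimum. Isolate the remaining points.

The isolated points supply at least $N^2/3$ eigenvalues near $1$. If a construction does not fit in its share, the corresponding bound is of constant order, and these eigenvalues already prove it. ∎

### 5.4 Smooth Kernels

Now let $\nu\ge2$, or let the kernel be RBF. Constants here may depend on the number of points.

*Proof of Theorem 2(b).* Take $x_a=\rho e_a$ for $a<N$, and $x_N=0$. For antisymmetric $\Omega$ of order $N-1$ and unit norm, let $z_a=\Omega e_a$ and $z_N=-\sum_{a<N}z_a$. Then $\hat z$ is bounded, and $\hat z(\xi)=i\rho\Omega\xi+O(\rho^2|\xi|^2)$. Since $w\cdot\Omega w=0$,
$$A[z]\lesssim\int\min(1,\rho t)^4\mu(dt),\qquad B[z]\gtrsim\rho^2\int_0^{c/\rho}t^2\mu(dt).$$
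For $\nu>2$ and RBF, $\int t^2\mu(dt)<\infty$. Dominated convergence gives $A[z]=o(\rho^2)$, while $B[z]\gtrsim\rho^2$. For $\nu=2$ we get $A[z]\lesssim\rho^2$ and $B[z]\gtrsim\rho^2\log(1/\rho)$. In both cases the ratio tends to zero as $\rho\to0$, uniformly on a space of dimension $\binom{N-1}2$. ∎

**Many distinct eigenvalues.** Fix $n$ affinely independent points with distinct pairwise distances, and dilate them by $\rho\to\infty$. Keep the undilated $U$, which has independent columns. The matrix $C$ then has eigenvalues $\pm\rho^2K''_{ab}$. Their magnitudes for different pairs have ratios tending to $0$ or $\infty$, because $K''$ at distance $d$ is asymptotic to a power of $d$ times $e^{-\sqrt2d}$ or $e^{-d^2/2}$.

The nonzero eigenvalues of $T-I$ are those of $S^{1/2}CS^{1/2}$, where $S=U^\top B^{-1}U\to U^\top U\succ0$. By Ostrowski's theorem, each ordered eigenvalue equals that of $C$ times a factor between the extreme eigenvalues of $S$. All $n(n-1)$ of them are therefore distinct for large $\rho$.

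## 6 Discussion and Future Work

For $1<\nu<2$, three mechanisms account for the worst-case spectrum. Polygons produce the smallest eigenvalues, rotation fields produce many moderately small ones, and simplices produce the large ones. From $\nu=2$ on, three points can already resolve the vanishing curl arbitrarily well.

Two gaps remain: the logarithmic and $N^\varepsilon$ factors in Theorem 1(b,c), and the iteration exponent for $3/2<\nu<2$. Our lower bounds concern the Kronecker term $B$ and its low-rank corrections, and do not exclude faster solvers of other kinds. We have not analyzed rounding errors.

# Supplementary Material

From here on $0<s<1$, so that
$$\int\min(1,t^2d^2)\,\mu(dt)\lesssim d^{2s}.\tag{2}$$
Given a top scale $\delta\in(0,1]$, *level* $j\ge0$ has scale $R_j=2^{-j}\delta$. Constants in Lemmas 5–7 do not depend on $\delta$.

## A Constructing Potentials

### A.1 Projections

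For points $y_a$ and vectors $\zeta_a$ in $\mathbb R^n$, put $\hat\zeta(\xi)=\sum_a\zeta_ae^{i\xi\cdot y_a}$. With $\theta$ uniform on the unit sphere, define
$$A_n[\zeta;y]=\mathbb E_\theta\int|\theta\cdot\hat\zeta(t\theta)|^2\mu(dt),\qquad B_n[\zeta;y]=\mathbb E_\theta\int|\hat\zeta(t\theta)|^2\mu(dt).$$
If $G\in\mathbb R^{n\times D}$ has independent standard Gaussian entries, then
$$\mathbb E_GA_n[Gz;Gx]=A[z],\qquad\mathbb E_GB_2[Gz;Gx]=A[z]+B[z].\tag{3}$$
Indeed, $G^\top\theta$ is standard Gaussian, and for $n=2$ the vector $G^\top\theta^\perp$ is an independent copy of it.

In polar coordinates, $A_n=c\int|\xi\cdot\hat\zeta(\xi)|^2|\xi|^{-2\nu-n}e^{-1/|\xi|^2}d\xi$. If $F$ is a Schwartz function whose Fourier transform vanishes on the unit ball, Cauchy–Schwarz gives
$$\Big|\sum_a\zeta_a\cdot\nabla F(y_a)\Big|^2\lesssim A_n[\zeta;y]\,\mathcal E(F),\qquad\mathcal E(F)=\int|\hat F|^2|\xi|^{2\nu+n}d\xi.\tag{4}$$

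**Lemma 5.** Let $F=\sum_QF_Q$ be a finite sum of Schwartz functions on $\mathbb R^n$. Assign each $Q$ a level, with scale $R_Q$, and suppose the supports have bounded overlap at each level. If
$$\|\partial^\alpha F_Q\|_2^2\le E_QR_Q^{2\nu+n-2|\alpha|}\qquad(|\alpha|\le n+2),$$
then $\mathcal E(F)\lesssim\sum_QE_Q$.

*Proof.* The sum $F_j$ at level $j$ satisfies
$$\int|\hat F_j|^2(1+R_j|\xi|)^{2n+4}d\xi\lesssim R_j^{2\nu+n}\sum_{Q\text{ at level }j}E_Q.$$
Apply Cauchy–Schwarz in $j$, using $\sum_j(R_j|\xi|)^{2\nu+n}(1+R_j|\xi|)^{-2n-4}\lesssim1$. ∎

### A.2 A Decomposition with $O(N)$ Terms

For distinct $y_1,\dots,y_N\in\mathbb R^q$, choose nested index sets $X_0\subset X_1\subset\cdots$, each $X_j$ maximal with pairwise distances at least $R_j$.

**Lemma 6.** There are $O(N)$ smooth functions $\phi_Q$, each with a level and two indices $a(Q),b(Q)$, such that:

1. $|\partial^\alpha\phi_Q|\lesssim_\alpha R_Q^{-|\alpha|}$, and the supports have bounded overlap at each level.
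2. The support of $\phi_Q$ lies within $O(R_Q)$ of $y_{a(Q)}$ and $y_{b(Q)}$. At level zero, $b(Q)$ may be absent, in which case $P_{b(Q)}$ below means $0$.
3. For any elements $P_1,\dots,P_N$ of a vector space, and all $y$ near $y_a$,
$$\sum_Q\phi_Q(y)\big(P_{a(Q)}-P_{b(Q)}\big)=P_a.$$

*Proof.* Let $\phi_{j,l}(y)=\phi(y/R_j-l)$, $l\in\mathbb Z^q$, be a smooth partition of unity with compact supports. Let $c(j,l)\in X_j$ be nearest to $R_jl$. For large $J$, the sum $\sum_l\phi_{J,l}P_{c(J,l)}$ equals $P_a$ near $y_a$. It telescopes as
$$\sum_l\phi_{0,l}P_{c(0,l)}+\sum_{j<J}\sum_{l,l'}\phi_{j,l}\,\phi_{j+1,l'}\big(P_{c(j+1,l')}-P_{c(j,l)}\big).$$
Discard terms whose support contains no data point, and terms whose two indices agree. Properties 1–3 follow, and $O(N)$ terms remain in the first sum.

Charge each other remaining term to whichever of its two indices enters the nets later, say at level $i\le j+1$. Both indices lie in $X_i$, at distance $O(R_j)$ from each other. Hence $R_{j+1}\le R_i\lesssim R_j$. Each index is therefore charged at $O(1)$ levels, and $O(1)$ times per level. ∎

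### A.3 Choosing Function Values

For a field $v=(v_a)$ on the design, put $\omega(a,b)=\frac12(v_a+v_b)\cdot x_{ab}$.

**Lemma 7.** Let $y_a\in\mathbb R^q$ satisfy $d(a,b):=|y_a-y_b|\ge|x_{ab}|$, and let $m=2^p\ge m_0(q)$. There is a set $\mathcal P$ of $O(Np/m)$ pairs, empty if $m>N$, with the following property. Suppose that $\omega$ vanishes on $\mathcal P$ and that, for all indices,
$$|v_c\cdot x_{bb'}|\le|x_{bb'}|,\qquad|(v_a-v_c)\cdot x_{bb'}|\le|x_{ac}|^s|x_{bb'}|.\tag{5}$$
Then there are values $f_a$, linear in $v$, with
$$|f_a|\lesssim\delta,\qquad|f_b-f_a-v_a\cdot x_{ab}|\lesssim(m/\delta)^s\,d(a,b)^\nu.$$

*Proof.* Use the nets of Section A.2. Choose $m_0\ge2$ to bound the number of points of $X_j$ in any ball of radius $22R_j$. Call $a$ *heavy* at level $j$ if this ball around $a$ contains at least $m$ points of $X_{j+p}\setminus X_j$. Otherwise $a$ is *light*, and the ball contains at most $2m$ points of $X_{j+p}$.

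*The constraints.* For each $j$, put into $\mathcal P$ all pairs in $X_{j+1}$ that lie within $11R_j$ of a common point that is heavy at level $j$ or $j+1$. Each such pair is within $33R_j$ of at least $m$ points of $X_{j+p+1}\setminus X_j$. A given point belongs to this set for at most $p+1$ levels, and serves $O(1)$ pairs per level. Hence $|\mathcal P|\lesssim Np/m$. If $m>N$, no point is heavy.

*A partition of unity.* In the complete graph with lengths $d$, reset to zero every edge of length at most $R_j/m$ that has an endpoint light at level $j$. Let $d_j$ be the resulting path distance. We claim that
$$d_j(a,c)<2R_j\quad\Longrightarrow\quad d(a,c)<10R_j.$$
Otherwise, follow a shortest path from $a$ until $d(a,\cdot)$ first reaches $10R_j$. The intervals swept by $d(a,\cdot)$ along its edges cover $[0,10R_j]$. The unchanged edges cover length less than $2R_j$.

Each reset edge starts within $R_j/m$ of a point $u\in X_{j+p}$ with $d(a,u)<11R_j$, and its interval lies within $2R_j/m$ of $d(a,u)$. All these points $u$ lie within $22R_j$ of the light endpoint of any one reset edge on this part of the path. So there are at most $2m$ of them, and reset edges cover length at most $8R_j$. This contradiction proves the claim.

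Let $\pi_j(a)$ be the probability vector on $X_j$ proportional to $(2R_j-d_j(a,\cdot))_+$. It is supported on $O(1)$ points within $10R_j$ of $a$, and its normalizing constant is at least $R_j$. Therefore
$$\|\pi_j(a)-\pi_j(b)\|_1\lesssim d_j(a,b)/R_j\le d(a,b)/R_j.\tag{6}$$
For large $j$ we have $\pi_j(a)=e_a$.

*The values.* Extend the antisymmetric function $\omega$ bilinearly, and define the finite sum
$$f_a=\sum_{j\ge0}\omega\big(\pi_j(a),\pi_{j+1}(a)\big).$$
By (5), $|f_a|\lesssim\delta$. Fix $a,b$ and put $d=d(a,b)$. If $d>\delta$, the defect is $O(d)$, which suffices. So assume $d\le\delta$.

Write $\alpha_j=\pi_j(a)$ and $\beta_j=\pi_j(b)$, and consider the circulations
$$\sigma_j=\omega(\alpha_j,\beta_j)+\omega(\beta_j,\beta_{j+1})+\omega(\beta_{j+1},\alpha_{j+1})+\omega(\alpha_{j+1},\alpha_j).$$
Telescoping gives
$$f_b-f_a-\omega(a,b)=\sum_j\sigma_j-\omega(\alpha_0,\beta_0).$$
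The $\sigma_j$ are unchanged if $\omega(c,c')$ is replaced by $\tilde\omega(c,c')=\omega(c,c')-v_a\cdot x_{cc'}$. By (5),
$$|\tilde\omega(c,c')|\le\max\{d(a,c),d(a,c')\}^s\,d(c,c').$$

Let $J$ be the last level with $R_J\ge d$. Then
$$\sum_{j\ge J}\sigma_j=\tilde\omega(\alpha_J,\beta_J)-\tilde\omega(a,b)+\sum_{j\ge J}\big[\tilde\omega(\beta_j,\beta_{j+1})-\tilde\omega(\alpha_j,\alpha_{j+1})\big]=O(d^\nu).$$

For $j<J$, antisymmetry and (6) give $|\sigma_j|\lesssim R_j^sd$. Moreover, $\sigma_j=0$ when $R_j\ge2md$. Indeed, if $a$ is light at levels $j$ and $j+1$, then $\alpha_j=\beta_j$ and $\alpha_{j+1}=\beta_{j+1}$. If not, all pairs involved belong to $\mathcal P$. Thus $\sum_{j<J}|\sigma_j|\lesssim m^sd^\nu$.

In the same way, $\omega(\alpha_0,\beta_0)$ is $O(d)$ and vanishes for $d\le\delta/m$, so it is $O((m/\delta)^sd^\nu)$. Finally, $|\omega(a,b)-v_a\cdot x_{ab}|\le d^\nu$. ∎

### A.4 Extension in Any Dimension

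For a field $v$ and affine functions $P_a(x)=f_a+v_a\cdot(x-x_a)$, define
$$\|v\|_s=\max_{a\ne b}\Big\{|v_a|,\ \frac{|v_a-v_b|}{|x_{ab}|^s}\Big\},\qquad\|P\|=\max_{a\ne b}\Big\{\|v\|_s,\ |f_a|,\ \frac{|f_b-P_a(x_b)|}{|x_{ab}|^\nu}\Big\}.$$

Fix a large integer $q=q(\varepsilon)$ and put $\Delta=C_qN^{2/q}$. Call $G\in\mathbb R^{q\times D}$ *good* if $\Delta^{-1}\le|Gx_{ab}|/|x_{ab}|\le\Delta$ for all pairs. Let $\Gamma$ be the event that $|w\cdot x_{ab}|\le\Delta|x_{ab}|$ for all pairs.

For Gaussian $G$ and $w$, each of these inequalities fails with probability $O_q(\Delta^{-q})$. For large $C_q$, therefore, $G$ is good with probability at least $1/2$, and $\Pr(\Gamma)\ge11/12$.

**Lemma 8.** $A^{-1}[v]\lesssim N^{1+\varepsilon}\|P\|^2$.

*Proof.* We first construct Schwartz functions $\chi_0,\chi_1$ with $\chi_i(u)=u^i$ on $[-1,1]$, whose Fourier transforms vanish on some interval $[-\beta,\beta]$.

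Take a real Schwartz function $\eta$ with $\hat\eta=1$ on $[-1,1]$, and put $\eta_\beta(u)=\beta\eta(\beta u)$. Let $0\le\psi\le1$ be a smooth cutoff supported in $[-2,2]$ and equal to one on $[-1,1]$. When $4\beta\|\eta\|_\infty<1$, the equation $h=\psi\cdot(u^i+\eta_\beta*h)$ is solved by contraction among continuous functions supported in $[-2,2]$. Its solution is smooth, and $\chi_i=h-\eta_\beta*h$ has the required properties.

Assume $\|P\|=1$ and fix a good $G$. Apply Lemma 6 to $y_a=Gx_a$ with $\delta=c\Delta^{-2}$. Write
$$P_{a(Q)}(x)-P_{b(Q)}(x)=\gamma_Q+u_Q\cdot(x-x_{a(Q)}).$$
Then $|\gamma_Q|+R_Q|u_Q|\lesssim\Delta^4R_Q^\nu$, including when $b(Q)$ is absent.

On $\Gamma$, every data point with $Gx_a\in\operatorname{supp}\phi_Q$ satisfies $|w\cdot(x_a-x_{a(Q)})|<\ell_Q:=C\Delta^2R_Q$. Choose $c$ so that all $\ell_Q\le\beta$. By Cauchy–Schwarz, $S=\mathbb E[ww^\top1_\Gamma]\succeq I/2$. Define on $\mathbb R^{q+1}$
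$$F(y,\tau)=\sum_Q\phi_Q(y)\Big[\frac{\gamma_Q}{\Pr(\Gamma)}\chi_0(\tau_Q)+(w\cdot S^{-1}u_Q)\,\ell_Q\,\chi_1(\tau_Q)\Big],\qquad\tau_Q=\frac{\tau-w\cdot x_{a(Q)}}{\ell_Q}.$$
Its Fourier transform vanishes on the unit ball. Each bracket has amplitude $O(\Delta^6R_Q^\nu)$ in mean square and width $\ell_Q\ge R_Q$. Lemma 5 therefore gives $\mathbb E_w\mathcal E(F)\lesssim N\Delta^{14}$.

On $\Gamma$, and for $x$ near a data point, we may replace $\chi_i(\tau_Q)$ by $\tau_Q^i$ in $F(Gx,w\cdot x)$. The definition of $S$ and Lemma 6 then show that
$$\mathbb E_w\big[1_\Gamma\,\nabla_xF(Gx,w\cdot x)\big]_{x=x_a}=v_a.$$
Pair this identity with any $z$, apply (4), and average over good $G$. Since $G$ with the extra row $w^\top$ is a Gaussian matrix, (3) and Cauchy–Schwarz give $\langle z,v\rangle^2\lesssim N\Delta^{14}A[z]$. Choose $q\ge28/\varepsilon$. ∎

## B Proof of Theorem 1

Directions orthogonal to all $x_{ab}$ only contribute eigenvalues equal to one, so we may assume $D\le N$.

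### B.1 The Smallest Eigenvalue

For distinct points $y_a$, let $W(\zeta;y)=\sup\{\langle\zeta,v\rangle:\|v\|_s\le1\}$, with the norm taken over these points. For any positive semidefinite $N\times N$ matrix $S$,
$$S_{aa}\le1\ \text{ and }\ S[e_a-e_b]\le|y_a-y_b|^{2s}\quad\Longrightarrow\quad(S\otimes I)[\zeta]\le W(\zeta;y)^2.\tag{7}$$
Indeed, $v=(S\otimes I)\zeta$ has $\|v\|_s^2\le(S\otimes I)[\zeta]$ by Cauchy–Schwarz.

For points in the plane, we claim that
$$B_2[\zeta;y]\lesssim W(\zeta;y)^2\lesssim N^{2\nu-1}A_2[\zeta;y].\tag{8}$$
The first inequality follows from (2) and (7).

For the second, let $\|v\|_s\le1$. Apply Lemma 7 with $x=y$, with $N<m\lesssim N$, and with a small constant $\delta$. This gives affine functions $P_a$ with values $O(\delta)$ and defects $O(Ld(a,b)^\nu)$, where $L=(N/\delta)^s$.

Apply Lemma 6 with top scale $\delta'=\delta N^{-s/\nu}$, for which $L\delta'^\nu=\delta$. Put
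$$F=\sum_Q\phi_Q\big(P_{a(Q)}-P_{b(Q)}\big).$$
On the support of $\phi_Q$, the affine factor is $O(LR_Q^\nu)$ and its gradient is $O(LR_Q^s)$. Hence
$$\nabla F(y_a)=v_a,\qquad\|F\|_\infty\lesssim\delta,\qquad\mathcal E(F)\lesssim NL^2.$$

Fix a real Schwartz function $\eta$ with $0\le\hat\eta\le1$ and $\hat\eta=1$ on the unit disc. If $\delta$ is small enough, $\|\nabla(\eta*F)\|_s\le1/2$. Applying (4) to $F-\eta*F$ gives
$$\langle\zeta,v\rangle\le CN^{s+1/2}A_2[\zeta;y]^{1/2}+\tfrac12W(\zeta;y).$$
Taking the supremum over $v$ proves (8).

A Gaussian projection of a design has distinct points almost surely. Averaging (8) by means of (3) gives $B[z]\lesssim N^{2\nu-1}A[z]$, which is part (a). ∎

### B.2 Large Eigenvalues

Let $H(w)_{ab}=\int\cos(tw\cdot x_{ab})\mu(dt)$ and $M(w)=K'^{-1/2}H(w)K'^{-1/2}$. Then
$$M(w)\succeq0,\qquad\mathbb EM=I,\qquad T=\mathbb E[M(w)\otimes ww^\top].$$

We need a crude bound on $M$. Given $c\in\mathbb R^N$, put $\zeta_a=(c_a,0)\in\mathbb R^2$. For Gaussian $G\in\mathbb R^{2\times D}$ we have $\mathbb EA_2[\zeta;Gx]\le K'[c]$. With probability at least $3/4$, all pairs satisfy $|Gx_{ab}|\ge|x_{ab}|/N$. Some such $G$ therefore has $A_2[\zeta;Gx]\le2K'[c]$, and (8) yields
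$$W(c;x)^2\le N^{2s}W(\zeta;Gx)^2\lesssim N^5K'[c].$$
By (2) and (7), $H(w)[c]\lesssim(1+|w|^2)W(c;x)^2$. Consequently $\mathbb E\|M\|^2\lesssim N^{12}$.

It follows that if $Z(w)\ge0$ satisfies $\Pr(Z\ge u)\le2N^2e^{-u^2/2}$, then for all $S\succeq0$ and $0\le\gamma\le2$,
$$\mathbb E\big[Z^{2\gamma}\operatorname{tr}(SM)\big]\lesssim(\log N)^\gamma\operatorname{tr}S.\tag{9}$$
To see this, use $\mathbb EM=I$ where $Z\le C\sqrt{\log N}$, and Cauchy–Schwarz elsewhere.

Arrange the top $r$ orthonormal eigenvectors of $T$ as rows, and split the columns by coordinate into matrices $V_1,\dots,V_D\in\mathbb R^{r\times N}$. Then $\sum_iV_iV_i^\top=I$, and $S=I+\sum_iV_i^\top V_i$ has trace $N+r$. Put $Y=\sum_iw_iV_i$.

Tropp (2012, Theorem 1.5) shows that a Gaussian series with $r\times N$ coefficients $E_i$ obeys $\Pr(\|\sum_iw_iE_i\|\ge u)\le(r+N)e^{-u^2/2}$, provided that $\sum_iE_iE_i^\top\preceq I$ and $\sum_iE_i^\top E_i\preceq I$. This applies to $E_i=V_iS^{-1/2}$. By (9),
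$$\sum_{j\le r}\lambda_j^\downarrow=\mathbb E\operatorname{tr}(YMY^\top)\le\mathbb E\big[\|YS^{-1/2}\|^2\operatorname{tr}(SM)\big]\lesssim(N+r)\log N.\tag{10}$$
This proves part (b). ∎

### B.3 Counting Small Eigenvalues

Fix a good $G$, and use Lemma 7 with $y_a=\Delta Gx_a$ and $\delta=1$. Choose $m\lesssim(1+N/r)\log N$ so that $|\mathcal P|\le r/2$.

Within the span of the lowest $r$ eigenvectors of $T$, consider the vectors $\xi$ for which the field $v=B^{1/2}\xi$ has $\omega=0$ on $\mathcal P$. They form a subspace of dimension between $r/2$ and $r$. Let $\xi$ be standard Gaussian in this subspace. Then
$$\mathbb EA^{-1}[v]=\mathbb ET^{-1}[\xi]\ge\frac r{2\lambda_r^\uparrow}.\tag{11}$$
We bound the left side from above. We use the standard fact that the expected maximum squared norm of polynomially many centered Gaussian vectors is at most $O(\log N)$ times their largest second moment.

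*Function values.* Since $\operatorname{Cov}(v)\preceq B$, equation (2) shows that each left side of (5) has standard deviation at most a constant times the right side. So (5) holds for $v/\Theta$, with a random factor satisfying $\mathbb E\Theta^2\lesssim\log N$. Lemma 7 gives affine functions $P_a$ with gradients $v_a$ and
$$|f_a|+\frac{|f_b-P_a(x_b)|}{|x_{ab}|^\nu}\lesssim\Theta\Delta^4m^s.\tag{12}$$
The norm $\|v\|_s$ may still be large, because it involves all $D$ coordinates. We reduce it by subtracting the gradient of an explicit function.

*Splitting the field.* Let $\xi^i\in\mathbb R^N$ be the $i$-th coordinate block of $\xi$. The matrix $\Sigma=\sum_i\operatorname{Cov}(\xi^i)$ has trace at most $r$. Let $b_1,\dots,b_n$ be its orthonormal eigenvectors with eigenvalues above $\sqrt r$, so that $n\le\sqrt r$. Let $\Pi$ project onto their span, and put
$$\xi'=(\Pi\otimes I)\xi=\sum_{l\le n}b_l\otimes u_l,\qquad z=B^{-1/2}\xi'.$$
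The stacked vector $(u_l)$ has covariance at most $I$. Since $(I-\Pi)\Sigma(I-\Pi)\preceq\sqrt r\,I$, every $c\in\mathbb R^N$ satisfies
$$\mathbb E\Big|\sum_ac_a(v-Bz)_a\Big|^2\le\sqrt r\,K'[c].\tag{13}$$
Also, $\operatorname{Cov}(\xi')\preceq I$ has rank at most $r$. By (10), and because $r\le N^2$,
$$\mathbb EA[z]\lesssim(N+r)\log N\lesssim N\sqrt r\log N.\tag{14}$$

*The explicit function.* Let
$$g(x)=\mathbb E_w\int\frac it\,\big(w\cdot\hat z(tw)\big)\,e^{-itw\cdot x}\mu(dt),$$
so that $\nabla g(x_a)=(Az)_a$. Write $\hat z=\sum_l\Phi_lu_l$, where $\Phi_l$ is the exponential sum with coefficients $K'^{-1/2}b_l$. Then $\sum_l\int|\Phi_l(tw)|^2\mu(dt)=\operatorname{tr}(\Pi M(w))$.

Each quantity in the table below has the form
$$\sum_l\mathbb E_w[J(w)h_l(w)]\,u_l,\qquad h_l(w)=\int\Phi_l(tw)\,\rho(w,t)\,\mu(dt),$$
for a scalar function $\rho$. The last column follows from (2) and $|e^{-iu}-1+iu|\lesssim|u|\min(1,|u|)$.

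| Quantity | $J(w)$ | $\int\lvert\rho\rvert^2d\mu\lesssim$ |
|---|---|---|
| $g(x_a)$ | $w^\top$ | $1$ |
| $g(x_b)-g(x_a)-\nabla g(x_a)\cdot x_{ab}$ | $w^\top$ | $\lvert w\cdot x_{ab}\rvert^{2\nu}$ |
| $(Az-Bz)_a$ | $ww^\top-I$ | $1$ |
| $(Az-Bz)_a-(Az-Bz)_b$ | $ww^\top-I$ | $\lvert w\cdot x_{ab}\rvert^{2s}$ |

Bessel's inequality for Hermite polynomials gives $\|\mathbb E_w[Jh_l]\|_F^2\le2\mathbb E_w|h_l|^2$. The second moment of each quantity is therefore at most
$$2\sum_l\mathbb E_w|h_l|^2\le2\,\mathbb E_w\Big[\operatorname{tr}(\Pi M(w))\int|\rho|^2d\mu\Big].$$
Apply (9) with $Z=|w\cdot x_{ab}|/|x_{ab}|$. The four second moments are $O(\sqrt r\log^2N)$ times $1$, $|x_{ab}|^{2\nu}$, $1$ and $|x_{ab}|^{2s}$, respectively.

*Conclusion.* Let $P'_a$ be $P_a$ minus the first-order Taylor polynomial of $g$ at $x_a$. Its gradients are
$$v-Az=(v-Bz)-(Az-Bz).$$
Equations (12) and (13), together with the four bounds above, give
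$$\mathbb E\|P'\|^2\lesssim(\Delta^8m^{2s}+\sqrt r)\log^3N.$$
Now $A^{-1}[v]\le2A[z]+2A^{-1}[v-Az]$. Apply (14) and Lemma 8 with a smaller $\varepsilon$, and take $q$ large. This yields
$$\mathbb EA^{-1}[v]\lesssim N^{1+\varepsilon}\big((N/r)^{2s}+\sqrt r\big).$$
Since $2s+1=2\nu-1$, comparison with (11) proves part (c). ∎
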